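# Minima on finite-dimensional subspaces and second-order optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order conditions for abnormal problems are often proved for minima in the finite topology, which are much weaker than minima in norm. We ask whether the first two derivatives can detect the difference. For problems in a Hilbert space with finitely many equality and inequality constraints and bounded derivatives, they cannot. A point that is a local minimum on every finite-dimensional subspace is a minimum in norm for another $C^2$ problem with the same second-order Taylor polynomial. No normality is assumed. The statement fails for third derivatives, and it fails when a convex set constraint is added.

We also determine how much of the finite topology the extremum principle of Arutyunov and Pereira needs. For a convex set constraint and $k_2$ equalities, minimality on subspaces of dimension $k_2+2$ is enough, and dimension $k_2+1$ is not. For convex sets, the convex hull of multipliers in that principle can be omitted.

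## 1. Problem statement

Let $X$ be a real vector space, $C\subset X$, $f:X\to\mathbb R$, $F_1:X\to\mathbb R^{k_1}$ and $F_2:X\to\mathbb R^{k_2}$. We study the problem

$$(P)\qquad f(x)\to\min,\quad x\in C,\quad F_1(x)\le0,\quad F_2(x)=0 .$$

Put $k=k_1+k_2$, $F=(F_1,F_2)$ and $\Phi=(f,F)$. The feasible point under examination is $0$. After subtracting a constant from $f$ and discarding inactive inequalities, we have $\Phi(0)=0$.

Let $\mathcal M$ be the family of finite-dimensional subspaces of $X$. Throughout, the restriction of $\Phi$ to each $M\in\mathcal M$ is of class $C^2$ near $0$. We write
$$A=\Phi'(0),\qquad B=\Phi''(0),\qquad Q(x)=B[x,x].$$

**Definition 1.1.** The point $0$ is a *$d$-minimum* if it is a local minimum of the restriction of $(P)$ to every subspace of dimension at most $d$.

The finite topology is the strongest topology that induces the usual one on each $M\in\mathcal M$. A local minimum in this topology is a $d$-minimum for every $d$.

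We recall the extremum principle of Arutyunov and Pereira [6], with the notation adapted to a convex set $C$. Put $D=\mathbb R_+^{1+k_1}\times\{0\}\subset\mathbb R^{k+1}$. A direction $h$ is *critical* if $Ah\in-D$. The outer second-order tangent set $O_C^2(h)$ consists of all $w$ for which there are $M\in\mathcal M$ containing $h$, numbers $\varepsilon_n\downarrow0$, and vectors $w_n\to w$ in $M$ such that
$$\varepsilon_nh+\tfrac12\varepsilon_n^2w_n\in C. \tag{1}$$

Let $\Lambda$ be the set of unit vectors $\lambda=(\lambda_0,\lambda_1,\lambda_2)$ such that $\lambda_0\ge0$, $\lambda_1\ge0$, and $\langle\lambda,Ax\rangle\ge0$ for all $x\in C$. For a subspace $\mathcal I\subset X$, let $\Lambda(\mathcal I)$ consist of those $\lambda\in\Lambda$ for which some subspace $\Pi$ satisfies
$$\Pi\subset\mathcal I\cap\operatorname{Ker}F'(0),\qquad \operatorname{codim}_{\mathcal I}\Pi\le k,\qquad \langle\lambda,Q(x)\rangle\ge0\quad\forall x\in\Pi. \tag{2}$$

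Suppose that $C$ is closed and $0$ is a local minimum, both in the finite topology, and that $C+\mathcal I\subset C$. The principle states that, for each critical $h$ and each nonempty convex $\mathcal T\subset O^2_C(h)$, some $\lambda\in\operatorname{conv}\Lambda(\mathcal I)$ satisfies
$$\langle\lambda,Q(h)\rangle+\inf_{w\in\mathcal T}\langle\lambda,Aw\rangle\ge0. \tag{3}$$
In [6] the set $C$ may also be nonconvex, and $\Lambda$ is then defined through Mordukhovich's normal cone.

The use of the finite topology raises two questions. Does this weak hypothesis cost anything, in the sense that some second-order condition holds at all minima in norm but can fail at a minimum in the finite topology? In the other direction, does the extremum principle really need subspaces of every dimension?

For the first question we use the following assumption.

**(H)** There are a real Hilbert space $H$, a linear map $J:X\to H$ with dense range, a bounded linear map $\hat A$ and a bounded symmetric bilinear map $\hat B$ on $H$, such that $A=\hat AJ$ and $B[x,y]=\hat B[Jx,Jy]$.

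This holds with $J=I$ if $X$ is a Hilbert space and $A$, $B$ are bounded. It holds for $X=L^\infty[0,1]$ with $H=L^2[0,1]$ if $A$, $B$ are bounded in the $L^2$ norm.

It also holds, with a continuous $J$, for all bounded $A$, $B$ on the space of continuous functions on a compact set. Indeed, by Grothendieck's theorem [15], a bounded bilinear form on that space is bounded in the norm of $L^2(\mu)$ for some probability measure $\mu$. Averaging these measures over the components of $B$, one takes $Jx=(x,Ax)\in L^2(\mu)\times\mathbb R^{k+1}$ and lets $H$ be the closure of the range.

## 2. Main results

**Theorem 2.1. (Transfer principle)** *Let $C=X$ and let (H) hold. Suppose that $0$ is a $d$-minimum for every $d$. Then there is a twice continuously Fréchet differentiable map $\Psi=(\tilde f,\tilde F_1,\tilde F_2)$, defined on a ball about the origin of $H$, such that*
$$\Psi(0)=0,\qquad \Psi'(0)=\hat A,\qquad \Psi''(0)=\hat B,$$
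*and $0$ is the only solution in this ball of the problem*
$$\tilde f(u)\to\min,\qquad \tilde F_1(u)\le0,\qquad \tilde F_2(u)=0.$$

Thus, under (H) and without a set constraint, the first question has a negative answer. Any condition on the first two derivatives that is necessary for a norm minimum of $C^2$ problems in $H$ is satisfied by $(\hat A,\hat B)$ at a minimum in the finite topology.

**Theorem 2.2. (Extremum principle in dimension $k_2+2$)** *Let $C$ be convex, and let $\mathcal I$ be a linear subspace contained in the conic hull $\operatorname{cone}C$. Suppose that $0$ is a $(k_2+2)$-minimum. Then $\Lambda(\mathcal I)\ne\emptyset$. Moreover, for each critical $h$ and each nonempty convex $\mathcal T\subset O_C^2(h)$, inequality (3) holds for some $\lambda\in\Lambda(\mathcal I)$.*

The dimension does not depend on $X$, on $C$, or on the number of inequalities. A single multiplier satisfies both (2) and (3). Every subspace with $C+\mathcal I\subset C$ is admissible, and (H) is not required.

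**Corollary 2.3.** *Let $C=X$ be a Hilbert space, let $A$ and $B$ be bounded, and let $0\notin\operatorname{conv}\Lambda(X)$. If $0$ is a $(k_2+2)$-minimum, then there is $v\in\mathbb R^{k+1}$ with the following property. For every $\epsilon>0$, some $C^2$ problem whose data have value $0$ and derivatives $A$ and $B+\epsilon\langle\cdot,\cdot\rangle v$ at the origin has a strict local minimum in norm there.*

**Remark 1.** The closest result to Theorem 2.1 that we know is due to Arutyunov [2, 3]. For 2-normal constraints, his necessary conditions become sufficient after an arbitrarily small perturbation of the data. The proof of Corollary 2.3 uses his idea. Theorem 2.1 needs no 2-normality and leaves the second derivative unchanged. It also applies to necessary conditions that involve no multipliers, such as the homotopy obstruction in Example 4.

Our proof borrows two tools from operator theory. One is the convexity of the joint essential numerical range (Li and Poon [14]). The other is slowly varying finite-rank cut-offs, as in quasicentral approximate units [7] and the IMS localization formula [12]. We prove what we need of both.

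**Remark 2.** At minima in the finite topology, the extremum principle was obtained for $C=X$ in [2, 3], for convex cones and $h\in\operatorname{cone}C$ in [4], and for closed sets, with the convex hull, in [6]. For (3) without (2), see [11]. Later papers sharpen the conclusion at abnormal points [5, 9], or treat nonconvex sets under directional constraint qualifications [13]. Theorem 2.2 mainly weakens the hypothesis, and we do not try to lower the codimension in (2).

The idea of producing a regular zero of a quadratic map from an index bound goes back to Agrachev and Sarychev; see [1, Ch. 20]. The use of such a zero to construct feasible points is Avakov's 2-regularity [8].

**Remark 3.** The examples in the Appendix show the following.

- Theorem 2.1 fails for third derivatives, and for a closed convex cone $C$.
- In Theorem 2.2, neither the number $k_2+2$ nor the convexity of $C$ can be dispensed with.
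- Corollary 2.3 fails without the assumption $0\notin\operatorname{conv}\Lambda(X)$.

We do not know whether Theorem 2.1 extends to all Banach spaces. Nor do we know whether the last assumption can be traded for a larger dimension depending only on $k$.

## 3. Proof of the transfer principle

We obtain $\Psi$ by a nonlinear substitution in $\Phi$. The substitution is provided by the following assertion, in which minimality plays no role.

**Theorem 3.1.** *Let (H) hold, and let $U\subset X$ meet every $M\in\mathcal M$ in a neighborhood of $0$ in $M$. Then there is a map $\rho$ from a ball about the origin of $H$ into $U$, with $\rho(0)=0$, such that $\Phi\circ\rho$ is of class $C^2$ and has derivatives $\hat A$, $\hat B$ at $0$.*

To deduce Theorem 2.1, let $U$ be the complement of the set of feasible points with $f<0$, and add $\|u\|^4$ to the first component of $\Phi\circ\rho$. The same argument covers a constraint $F(x)\in\Omega$ with an arbitrary set $\Omega\subset\mathbb R^k$.

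**Proof.** If $\dim H<\infty$, then $J$ is onto, and a linear right inverse of $J$ serves as $\rho$. So let $\dim H=\infty$. In this section $A$, $B$, $Q$ denote the maps on $H$. Thus
$$\Phi(x)=AJx+\tfrac12Q(Jx)+\alpha(x),$$
where, on each $M\in\mathcal M$, the map $\alpha$ is $C^2$ near $0$ and vanishes at $0$ together with its first two derivatives. The components of $Q$ are $\langle T_iu,u\rangle$, with $T_i$ bounded and self-adjoint.

By a *family* we mean a smooth map $g(s,u)$, defined for $s\ge2$ and $u\in H\setminus\{0\}$, that is positively homogeneous in $u$. Let $[g]_s$ be the supremum, over $\|u\|=1$, of the norms of $g$ and of its derivatives in $(s,u)$ of orders one and two.

The proof has four stages. In stages I–III we construct an $H$-valued family $r$ of degree one such that
$$Ar(s,u)=Au,\qquad [Q(r)-Q(u)]_s\to0,\qquad \big[\|r\|^2-\|u\|^2\big]_s\to0\qquad(s\to\infty). \tag{4}$$
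On bounded intervals of $s$, its values will lie in a finite-dimensional subspace and $[r]_s$ will be bounded. In stage IV we let $s$ tend slowly to infinity as $u\to0$.

STAGE I. For a finite-dimensional subspace $N\subset H$, put
$$W_N=\operatorname{cl}\{Q(e):\ e\perp N,\ \|e\|=1\},\qquad W=\bigcap_NW_N .$$
The sets $W_N$ are nonempty and compact, and they decrease as $N$ grows. Hence $W\neq\emptyset$, and every neighborhood of $W$ contains some $W_N$.

Applying the definition to $N+\sum_iT_iN$, we see that for all $v\in W$, $\eta>0$ and $N$ there is a vector $e$ with
$$\|e\|=1,\qquad e\perp N,\qquad B[e,N]=0,\qquad |Q(e)-v|<\eta. \tag{5}$$
Choose such an $e$ for $v$ and $N$, and then $e'$ for $v'\in W$ and $N+\mathbb Re$. For $t\in[0,1]$, the vector $\sqrt t\,e+\sqrt{1-t}\,e'$ is a unit vector orthogonal to $N$, and $Q$ takes on it the value $tQ(e)+(1-t)Q(e')$. Therefore $W$ is convex.

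Property (4) is unaffected by subtracting $\|u\|^2v_0$ from $Q$, for a fixed vector $v_0$. While proving (4), we may thus assume that $0$ lies in the relative interior $\operatorname{ri}W$. Let $\pi$ be the orthogonal projection of $\mathbb R^{k+1}$ onto $L=\operatorname{span}W$.

STAGE II. Choose finite-dimensional subspaces $N_0\subset N_1\subset\cdots$ such that $N_0\supset(\operatorname{Ker}A)^\perp$, $T_iN_j\subset N_{j+1}$, and $W_{N_j}$ lies within distance $2^{-j}$ of $W$.

Let $E_j$ be the orthogonal projection onto $N_j\ominus N_{j-1}$, where $N_{-1}=\{0\}$. Let $E_\infty$ be the orthogonal projection onto $(\bigcup_jN_j)^\perp$. By self-adjointness, $E_\infty$ commutes with each $T_i$, and $E_jT_iE_l=0$ for $|j-l|>1$.

Fix a smooth function $\vartheta:[0,\infty)\to\mathbb R$ with $\vartheta=0$ on $[0,1]$ and $\sin\vartheta=1$ on $[2,\infty)$. For $s\ge1$ put
$$P_s=\sum_j\cos\vartheta(j/s)\,E_j,\qquad R_s=E_\infty+\sum_j\sin\vartheta(j/s)\,E_j .$$
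Then
$$P_s^2+R_s^2=I,\qquad AP_s=A,\qquad \operatorname{Im}P_s\subset N_{\lfloor2s\rfloor},\qquad \operatorname{Im}R_s\perp N_{\lfloor s\rfloor}.$$
The first two derivatives of $P_s$ and $R_s$ in $s$ have norm $O(1/s)$. Furthermore,
$$T_i-P_sT_iP_s-R_sT_iR_s=\sum_{|j-l|=1}\big(1-\cos(\vartheta(j/s)-\vartheta(l/s))\big)E_jT_iE_l. \tag{6}$$
The blocks on each of the two diagonals have mutually orthogonal domains and mutually orthogonal ranges. So the operator (6) has norm $O(s^{-2})$.

Put $G_s(u)=\pi Q(R_su)$. If $R_su\ne0$, then $Q(R_su)/\|R_su\|^2$ lies within $2^{-\lfloor s\rfloor}$ of $W$. This has two consequences.

First, $|Q(R_su)-G_s(u)|\le2^{-\lfloor s\rfloor}\|u\|^2$. The supremum of a quadratic map on the unit sphere controls its derivatives there, and all the derivatives involving $s$ are $O(1/s)$. Together with (6), this gives
$$[Q(u)-Q(P_su)-G_s(u)]_s\to0. \tag{7}$$

Second, since $0\in\operatorname{ri}W$, there are positive numbers $\epsilon_n\to0$ such that
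$$G_s(u)\in(1+\epsilon_n)\|R_su\|^2\,W\qquad\text{for } s\ge n-1,\ n\ge2. \tag{8}$$

STAGE III. We now reproduce $G_s(u)$ on finitely many vectors. Put
$$\kappa_n=(1+\epsilon_n)^{-2},\qquad b_n(s,u)=\big(\|R_su\|^2+\epsilon_n\|u\|^2\big)^{1/2}.$$
By (8), for $s\ge n-1$ the point $\kappa_nG_s(u)/b_n^2$ lies in $K_n=(1+\epsilon_n)^{-1}W$, which is a compact subset of $\operatorname{ri}W$. Proposition A of the Appendix gives finitely many points $v_{n,i}\in W$ and smooth functions $c_{n,i}$ on $L$ such that
$$\sum_ic_{n,i}(z)^2=1,\qquad\sum_ic_{n,i}(z)^2v_{n,i}=z\qquad\forall z\in K_n .$$

Take a smooth function $\psi$ supported in $(-1,1)$ whose translates $\psi_n(s)=\psi(s-n)$ satisfy $\sum_n\psi_n^2=1$. For $n\ge2$ define the scalar families
$$a_{n,i}(s,u)=\psi_n(s)\,b_n\,c_{n,i}\big(\kappa_nG_s(u)/b_n^2\big).$$
Since $b_n^2\ge\epsilon_n$ on the unit sphere, each $[a_{n,i}]_s$ is bounded in $s$. Choose $\eta_n>0$ with
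$$\eta_n\sum_i\sup_s[a_{n,i}^2]_s\le1/n.$$

Using (5), choose unit vectors $e_{n,i}$ one after another so that $|Q(e_{n,i})-v_{n,i}|<\eta_n$. We require each $e_{n,i}$ to be orthogonal and $B$-orthogonal to $N_{2n+2}$ and to all vectors chosen before it. Define
$$r(s,u)=P_su+\sum_{n,i}a_{n,i}(s,u)\,e_{n,i}.$$
On bounded intervals of $s$, this family has finite-dimensional range and bounded $[r]_s$. Since $e_{n,i}\perp N_0$, we have $Ar=Au$.

If $\psi_n(s)\ne0$, then $P_su\in N_{2n+2}$. Hence all cross terms vanish, and
$$\|r\|^2=\|u\|^2\Big(1+\sum_n\psi_n^2\epsilon_n\Big),$$
$$Q(r)=Q(P_su)+G_s(u)+\sum_n\psi_n^2(\kappa_n-1)G_s(u)+\sum_{n,i}a_{n,i}^2\big(Q(e_{n,i})-v_{n,i}\big).$$
Only indices with $|n-s|<1$ contribute, and $[G_s]_s$ is bounded. So the last two sums tend to zero in $[\,\cdot\,]_s$. With (7), this proves (4).

STAGE IV. We first lift $r$ to $X$. Let $H_n$ be a finite-dimensional subspace containing all $r(s,u)$ with $s\le n+1$.

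Since $JX$ is dense and $A$ has finite rank, $AJX=AH$. Fix a linear right inverse $\Gamma:AH\to X$ of $AJ$. By density, there is a linear map $S_n^0:H_n\to X$ for which $\|JS_n^0-I\|$ is as small as we like. The map
$$S_n=S_n^0+\Gamma A(I-JS_n^0)$$
has the same property and also satisfies $AJS_n=A$ on $H_n$.

Put $g=\sum_n\psi_n^2S_nr$. If the norms $\|JS_n-I\|$ decrease fast enough, then (4) gives
$$AJg(s,u)=Au,\qquad [Q(Jg)-Q(u)]_s\to0. \tag{9}$$
For $s\le n+2$, the values of $g$ lie in some $M_n\in\mathcal M$. In any norm on $M_n$, homogeneity gives
$$\|\partial_s^a\partial_u^bg\|\le C_n\|u\|^{1-b}\qquad(a+b\le2).$$

Consider the error
$$\beta(s,u)=\Phi(g(s,u))-Au-\tfrac12Q(u)=\tfrac12\big(Q(Jg)-Q(u)\big)+\alpha(g).$$
On $M_n$ we have $\alpha^{(j)}(x)=o(|x|^{2-j})$ for $j=0,1,2$. By the chain rule, $\partial_s^a\partial_u^b\,\alpha(g)=o(\|u\|^{2-b})$ as $u\to0$, uniformly in $s\in[n,n+1]$.

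Combining this with (9), we find numbers $\delta_n>0$ and $\omega_n\to0$, $n\ge3$, with the following property. Whenever $n\le s\le n+1$ and $0<\|u\|\le\delta_n$, the point $g(s,u)$ lies in $U$, the map $\beta$ is $C^2$ near $(s,u)$, and
$$\|\partial_s^a\partial_u^b\beta(s,u)\|\le\omega_n\|u\|^{2-b}\qquad(a+b\le2). \tag{10}$$

Choose $t_3<t_4<\cdots$ with $t_{n+1}\ge t_n+1$ and $e^{-t_n}\le\delta_n$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\|u\|<e^{-t_3}$ put
$$s(u)=3+\sum_{n\ge4}\chi(-\log\|u\|-t_n),\qquad \rho(u)=g(s(u),u),$$
and put $\rho(0)=0$.

If $s(u)\ge n\ge 3$, then $\|u\|\le\delta_n$. Hence $\rho(u)\in U$, and (10) applies with $n=\lfloor s(u)\rfloor$. As $u\to0$, we have $s(u)\to\infty$, $s'(u)=O(\|u\|^{-1})$ and $s''(u)=O(\|u\|^{-2})$.

It follows that $\gamma(u)=\beta(s(u),u)$ is $C^2$ away from $0$, with $\gamma^{(b)}(u)=o(\|u\|^{2-b})$ for $b=0,1,2$. Extended by $\gamma(0)=0$, it is therefore $C^2$ on the whole ball, and its first two derivatives vanish at $0$. Since
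$$\Phi(\rho(u))=Au+\tfrac12Q(u)+\gamma(u),$$
the proof is complete. ∎

## 4. Proof of the extremum principle

We use the following standard facts about semialgebraic sets [10]:

- Semialgebraic maps do not increase dimension.
- A set with fibers of dimension at most $p$ over a base of dimension $q$ has dimension at most $p+q$.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map is $C^1$ on some submanifold of its domain that has the same dimension as the domain.

The *index* of a quadratic form is the supremum of the dimensions of subspaces on which it is negative definite.

**Proof of Theorem 2.2.** Nonemptiness of $\Lambda(\mathcal I)$ is the case $h=0$, $\mathcal T=\{0\}$ of the second assertion. So fix $h$ and $\mathcal T$, and suppose that no $\lambda\in\Lambda(\mathcal I)$ satisfies (3).

Stage I restates this assumption as a lower bound for an index. Stages II and III use the bound to replace $h$ by a regular direction of second-order descent. Stage IV then finds better feasible points in a subspace of dimension at most $k_2+2$.

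STAGE I. Put
$$V=A\mathcal T+A(\operatorname{cone}C)+D,\qquad Z=\mathbb R^{1+k_1}\times F_2'(0)(\operatorname{span}C),\qquad Y_0=A\mathcal I .$$
Relation (1) implies that $h$, $w_n$ and $w$ lie in $\operatorname{span}(C\cap M)$. Hence $V$ is a convex subset of $Z$ with nonempty interior in $Z$. Also $V+Y_0=V$.

Let $Y=Y_0^\perp$, $m=\dim Y$, $Z_1=Z\cap Y$ and $V_1=Y\cap\operatorname{ri}V$. Then $V_1$ is open and convex in $Z_1$, and $\operatorname{ri}V=V_1+Y_0$. Let $S$ be the unit sphere of $Y$, and put
$$\Lambda_h=\{\lambda\in S:\ \langle\lambda,Q(h)+v\rangle\ge0\ \ \forall v\in V\}.$$
This set is compact. Its elements belong to $\Lambda$ and satisfy (3).

Put $E=\mathcal I\cap\operatorname{Ker}F'(0)$ and $\nu=k+1-\dim F'(0)\mathcal I$. A quadratic form of finite index is nonnegative on the orthogonal complement, with respect to the form, of a maximal negative subspace. If the index of $\langle\lambda,Q\rangle$ on $E$ were less than $\nu$, this complement would satisfy (2). Consequently,
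$$\text{the index of }\langle\lambda,Q\rangle\text{ on }E\text{ is at least }\nu\qquad\forall\lambda\in\Lambda_h. \tag{11}$$
Note that $m=\nu$ if $f'(0)$ vanishes on $E$, and $m=\nu-1$ otherwise.

By compactness of $\Lambda_h$, we may replace $E$ by a finite-dimensional subspace for which (11) still holds. We equip it with an inner product. On $E_0=E\cap\operatorname{Ker}f'(0)$, the forms in (11) have index at least $m$.

Finally, $Z$ contains $\mathbb R\times F'(0)\mathcal I$. So its codimension $e$ in $\mathbb R^{k+1}$ satisfies
$$e\le\nu-1,\qquad \dim Z_1=m-e. \tag{12}$$

Our next goal is to find $\bar y\in E$ such that $\bar h=h+\bar y$ satisfies
$$-Q(\bar h)\in\operatorname{ri}V,\qquad B[\bar h,E]+Z=\mathbb R^{k+1}, \tag{13}$$
and
$$f'(0)\bar y<0\quad\text{unless } f'(0) \text{ vanishes on } E. \tag{14}$$
If $m=0$, then $V=Z=\mathbb R^{k+1}$, and this is immediate. Assume $m\ge1$.

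STAGE II. We construct continuous maps $y:S\to E_0$ and $v:S\to V_1$ such that
$$\langle\lambda,\,Q(h+y(\lambda))+v(\lambda)\rangle<0\qquad\forall\lambda\in S. \tag{15}$$

For $y\in E_0$, write
$$\langle\lambda,Q(h+y)-Q(h)\rangle=\langle\ell_\lambda,y\rangle+\langle T_\lambda y,y\rangle,$$
where $\ell_\lambda\in E_0$ and the symmetric operator $T_\lambda$ on $E_0$ depend linearly on $\lambda$. For small $\kappa>0$, the set $\Lambda_h$ is contained in the open semialgebraic set
$$O=\{\lambda\in S:\ T_\lambda\text{ has at least }m\text{ eigenvalues below }-\kappa\}.$$
Take a continuous function $\chi:S\to[0,1]$ that is supported in $O$ and equals $1$ on an open set $O_1\supset\Lambda_h$.

For each $\lambda\notin\Lambda_h$, some $v\in V_1$ satisfies $\langle\lambda,Q(h)+v\rangle<0$. A partition of unity therefore gives a continuous map $v:S\to V_1$ and a number $\delta>0$ such that
$$c_\lambda:=\langle\lambda,Q(h)+v(\lambda)\rangle\le-\delta\qquad\forall\lambda\in S\setminus O_1 .$$

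Let $T_\lambda^\sharp$ be the positive part of $-\kappa I-T_\lambda$. It is continuous and semialgebraic in $\lambda$, and it has rank at least $m$ on $O$. Since $\dim S=m-1$, the set
$$\{(\lambda,a)\in O\times E_0:\ T_\lambda^\sharp(a-\ell_\lambda)=0\}$$
has dimension less than $\dim E_0$. Hence there is $a_0\in E_0$ with $|a_0|^2<4\kappa\delta$ such that $T_\lambda^\sharp(a_0-\ell_\lambda)\ne0$ for all $\lambda\in O$.

Let $z_\lambda$ be the unit vector in the direction of $T_\lambda^\sharp(a_0-\ell_\lambda)$. Then $\langle T_\lambda z_\lambda,z_\lambda\rangle\le-\kappa$. Also $\langle a_0-\ell_\lambda,z_\lambda\rangle\ge0$, so $\langle\ell_\lambda,z_\lambda\rangle\le|a_0|$.

For $R>0$, put $y(\lambda)=R\chi(\lambda)z_\lambda$ on $O$ and $y(\lambda)=0$ elsewhere. The left side of (15) is at most
$$c_\lambda+|a_0|R\chi(\lambda)-\kappa R^2\chi(\lambda)^2 .$$
Outside $O_1$, this is at most $-\delta+|a_0|^2/(4\kappa)<0$. On $O_1$, it is negative for large $R$. This proves (15).

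STAGE III. Consider the semialgebraic set of singular solutions
$$\Sigma=\{y\in E:\ Q(h+y)\in Z,\ \ B[h+y,E]+Z\ne\mathbb R^{k+1}\}.$$
We claim that either $\Sigma$ is empty or
$$\dim\Sigma\le\dim E-\nu. \tag{16}$$

For $y\in\Sigma$, select semialgebraically a unit vector $\mu(y)\perp Z$ such that
$$\langle\mu(y),B[h+y,\zeta]\rangle=0\qquad\forall\zeta\in E. \tag{17}$$
Let $\Sigma'\subset\Sigma$ be a submanifold of dimension $\dim\Sigma$ on which $\mu$ is $C^1$, and let $\xi$ be tangent to $\Sigma'$ at $y$.

Differentiating $Q(h+y)\in Z$ gives $B[h+y,\xi]\in Z$. Differentiating (17) along $\xi$ and then setting $\zeta=\xi$ gives
$$\langle\mu'(y)\xi,\,B[h+y,\xi]\rangle+\langle\mu(y),Q(\xi)\rangle=0 .$$
The first term vanishes because $\mu'(y)\xi\perp Z$. Thus $\langle\mu(y),Q\rangle$ vanishes on the tangent space of $\Sigma'$.

Since $\mu(y)$ is orthogonal to $V$ and to $Y_0$, one of the vectors $\pm\mu(y)$ belongs to $\Lambda_h$. By (11), the form $\langle\mu(y),Q\rangle$ is definite on a $\nu$-dimensional subspace of $E$. That subspace meets the tangent space only at $0$, which proves (16).

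Let $\mathbb B$ be the closed unit ball of $Y$, and let $p$ be the orthogonal projection onto $Y$. Since $E_0\times V_1$ is convex, the pair $(y,v)$ of stage II extends continuously to a map $\mathbb B\to E_0\times V_1$. By uniform approximation, we may take this map to be polynomial and keep (15).

For all small $(a,b)\in E\times Z_1$, we have $v(\mathbb B)+b\subset V_1$, and the vector field
$$\xi\mapsto pQ(h+y(\xi)+a)+v(\xi)+b$$
points strictly inward on $S$. By Brouwer's theorem, it has a zero $\xi\in\mathbb B$. The vector $\bar y=y(\xi)+a$ then satisfies the first relation in (13).

If this $\bar y$ belongs to $\Sigma$, then $(a,b)$ lies in the image of $\Sigma\times\mathbb B$ under the polynomial map
$$(y',\xi)\mapsto\big(y'-y(\xi),\ -pQ(h+y')-v(\xi)\big).$$
By (16) and (12), the dimension of this image is at most
$$\dim E-\nu+m<\dim E+\dim Z_1.$$
So we can choose a small pair $(a,b)$ outside the image, with $f'(0)a<0$ unless $f'(0)$ vanishes on $E$. Then $\bar y\notin\Sigma$ and $f'(0)\bar y=f'(0)a$. Hence (13) and (14) hold.

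STAGE IV. Put $l=k_2-e$. By (13), there are $c_1,\dots,c_l\in C$ and $z_1,\dots,z_e\in E$ such that the vectors $F_2'(0)c_i$ and $F_2''(0)[\bar h,z_j]$ form a basis of $\mathbb R^{k_2}$.

Let $\mathbf 1\in D$ be the vector whose first $1+k_1$ entries equal one. For small $\theta>0$, the point $-Q(\bar h)-\theta\mathbf 1-\theta\sum_iAc_i$ still lies in $V$. Hence there are $w\in\mathcal T$, $\tau\ge0$ and $c_0\in C$ such that
$$\bar w=w+\tau c_0+\theta\sum_{i=1}^lc_i\qquad\text{satisfies}\qquad Q(\bar h)+A\bar w\in-\theta\mathbf 1-D .$$

For $(s,t)\in\mathbb R^l\times\mathbb R^e$, put
$$h_t=\bar h+\sum_jt_jz_j,\qquad G(s,t)=Q(h_t)+A\Big(\bar w+\sum_is_ic_i\Big).$$
The last $k_2$ components of $G$ form a map $G_2$ with $G_2(0)=0$ and invertible derivative at $0$. Fix a closed ball $\mathcal B\subset\mathbb R^{k_2}$ about the origin, of radius less than $\theta$, so small that:

- the origin is the only zero of $G_2$ in $\mathcal B$, so $G_2$ has degree $\pm1$ there;
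- the first $1+k_1$ components of $G$ are negative on $\mathcal B$;
- $Ah_t\in-D$ on $\mathcal B$, which is possible by (14).

If $k_2=0$, then $\mathcal B$ is a point and the degree is not needed.

Take $M$, $\varepsilon_n$, $w_n$ for $w$ as in (1), and let $c$ be an interior point of $C\cap M$ relative to its linear span. Fix $\eta>0$ so small that, for $G+\eta Ac$, the first $1+k_1$ components remain negative on $\mathcal B$ and the last $k_2$ components still have degree $\pm1$. Define
$$x(\varepsilon,s,t)=\varepsilon h_t+\tfrac12\varepsilon^2\Big(\bar w+\eta c+\sum_is_ic_i\Big).$$
All these points lie in the subspace
$$M^*=\operatorname{span}\{\bar h,\ \bar w+\eta c,\ c_1,\dots,c_l,\ z_1,\dots,z_e\},\qquad\dim M^*\le k_2+2 .$$

By Taylor's formula on $M^*$,
$$2\varepsilon^{-2}\big(\Phi(x(\varepsilon,s,t))-\varepsilon Ah_t\big)\to G(s,t)+\eta Ac\qquad(\varepsilon\downarrow0),$$
uniformly on $\mathcal B$. Since the degree is stable and $Ah_t\in-D$, for every small $\varepsilon>0$ there is $(s,t)\in\mathcal B$ such that $x=x(\varepsilon,s,t)$ satisfies
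$$f(x)<0,\qquad F_1(x)<0,\qquad F_2(x)=0. \tag{18}$$

It remains to place these points in $C$ along a sequence of values of $\varepsilon$. The convex set $C\cap E$ is a neighborhood of $0$ in $E$, because $E\subset\operatorname{cone}C$. So there is $N>1$ with $h_t-h\in(N-1)C$ on $\mathcal B$. For large $n$, put
$$\varepsilon_n'=(1-N\varepsilon_n)\varepsilon_n,\qquad w_n'=\frac{w_n}{1-N\varepsilon_n}.$$
Then
$$\begin{aligned}x(\varepsilon_n',s,t)={}&(1-N\varepsilon_n)\big(\varepsilon_nh+\tfrac12\varepsilon_n^2w_n\big)+\varepsilon_n'(h_t-h)\\&+\tfrac12(\varepsilon_n')^2\Big(\tau c_0+\sum_i(\theta+s_i)c_i+(\eta c+w-w_n')\Big).\end{aligned}$$

Since $w-w_n'\to0$ in $\operatorname{span}(C\cap M)$, we have $\eta c+w-w_n'\in\eta C$ for large $n$. As $C$ is convex and contains $0$, the three terms belong respectively to
$$(1-N\varepsilon_n)C,\qquad (N-1)\varepsilon_nC,\qquad \tfrac12\varepsilon_n^2(\tau+2l\theta+\eta)C.$$
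For large $n$, the three coefficients have sum at most one. Hence $x(\varepsilon_n',s,t)\in C$ for all $(s,t)\in\mathcal B$.

Together with (18), this gives feasible points of $M^*$ that tend to $0$ and have $f<0$. So $0$ is not a $(k_2+2)$-minimum, a contradiction. ∎

**Proof of Corollary 2.3.** Condition (2) is an upper bound for an index, so $\Lambda(X)$ is compact. By separation, there is $v$ with $\langle\lambda,v\rangle>0$ on $\Lambda(X)$. Put $\Phi_\epsilon(x)=\Phi(x)+\tfrac\epsilon2\|x\|^2v$.

Suppose that $\Phi_\epsilon(x_n)\in-D$ for nonzero points $x_n\to0$ in some $M\in\mathcal M$. We may assume that $x_n/\|x_n\|\to h$, and then $h$ is critical. Theorem 2.2 with $\mathcal T=\{0\}$ gives $\lambda\in\Lambda(X)$ with $\langle\lambda,Q(h)\rangle\ge0$. Since $\lambda\perp AX$,
$$0\ge2\|x_n\|^{-2}\langle\lambda,\Phi_\epsilon(x_n)\rangle\to\langle\lambda,Q(h)\rangle+\epsilon\langle\lambda,v\rangle>0,$$
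which is impossible. Thus $0$ is a $d$-minimum for $\Phi_\epsilon$ for every $d$, and Theorem 2.1 applies. ∎

## 5. Appendix

**Proposition A.** *Let $W$ be a convex set with nonempty interior in a finite-dimensional space $L$, and let $K\subset\operatorname{int}W$ be compact. Then there are finitely many points $v_i\in W$ and smooth functions $c_i$ on $L$ such that $\sum_i c_i(z)^2=1$ and $\sum_i c_i(z)^2v_i=z$ for all $z\in K$.*

**Proof.** The case $L=\{0\}$ is trivial. Otherwise, cover $K$ by the interiors of finitely many simplices $\Delta\subset W$. Take smooth functions $\chi_\Delta$, compactly supported in these interiors, with $\sum_\Delta\chi_\Delta^2=1$ on $K$. To each pair consisting of a simplex $\Delta$ and one of its vertices, assign that vertex and the function $\chi_\Delta\sqrt b$, where $b$ is the corresponding barycentric coordinate. Extended by zero, these functions are smooth and satisfy both identities. ∎

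**Example 1 (limits of Theorem 2.1).** Let $X=\ell^2$, $k=0$, and $x^j=2^{1-j}e_j$.

First take $C=X$ and $f(x)=\sum_j2^{-j}x_j^2-\sum_jx_j^3$. The origin is a strict local minimum on every $M\in\mathcal M$, but $f(x^j)=-\frac12\|x^j\|^3$. So no function of the form $f+o(\|x\|^3)$ has a local minimum in norm at $0$.

Next take $C=\ell^2_+$ and $f(x)=\sum_j2^{-j}x_j-\|x\|^2$. Again the origin is a strict local minimum on every $M$, but $f(x^j)=-\frac12\|x^j\|^2$. So no function of the form $f+o(\|x\|^2)$ has a local minimum in norm over $C$ at $0$.

**Example 2 (dimension $k_2+1$ is not enough).** Let $X=\mathbb R^{k_2+2}$, $k_1=0$, and
$$C=\{x_2\ge x_1^2\},\qquad f=x_2-2x_1^2,\qquad F_2=(x_j-x_1^j)_{j=3}^{k_2+2}.$$
The feasible points with $f\le0$ have the form $(t,\theta t^2,t^3,\dots,t^{k_2+2})$ with $1\le\theta\le2$. A nonzero linear functional does not vanish at them for small $t\ne0$. Hence $0$ is a $(k_2+1)$-minimum.

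The only multiplier is $\lambda_0=1$, $\lambda_2=0$. For $h=e_1$ and $\mathcal T=\{2e_2\}$, the left side of (3) equals $-2$.

**Example 3 (nonconvex sets).** Here multipliers are defined through Mordukhovich's normal cone.

Let $C=\{(t,t^2,\dots,t^n):t\in\mathbb R\}$, $f=x_1$ and $k=0$. Then $0$ is an $(n-1)$-minimum, but there is no multiplier. So no bound on the dimension is possible for general closed sets.

Next let $C=\{x\in\mathbb R^2:x_2\ge-|x_1|\}$, $f=x_2$ and $F_2=x_1$. The origin is a global minimum, with multipliers $(1,\pm1)/\sqrt2$. For $h=0$ and $\mathcal T=\mathbb Re_1$, both violate (3). So the convex hull in [6] is needed for nonconvex sets.

**Example 4 (a second-order obstruction beyond dimension $k_2+2$).** Identify $\mathbb R^8$ with the space of pairs of quaternions, and let
$$\mathcal H(p,q)=(|p|^2-|q|^2,\ 2p\bar q)\in\mathbb R^5.$$
Then $|\mathcal H(z)|=|z|^2$, and $\mathcal H$ restricts to the Hopf map $S^7\to S^4$, which is not null-homotopic. On $C=X=\mathbb R\times\mathbb R^8$, put
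$$f(t,z)=t,\qquad F_2(t,z)=\mathcal H\big(z-(t^2,\dots,t^9)\big).$$
The feasible set is the curve $(t,t^2,\dots,t^9)$. Hence $0$ is an $8$-minimum, while $k_2+2=7$.

Now let $(\tilde f,\tilde F_2)$ be any $C^2$ data with the same value and first derivative at $0$, and with a sufficiently close second derivative. For small $t<0$, on the sphere $|z|=|t|$ we have
$$|\tilde F_2(t,z)-\mathcal H(z)|<t^2=|\mathcal H(z)|.$$
So $\tilde F_2(t,\cdot)$ is homotopic there to $\mathcal H$ as a map into $\mathbb R^5\setminus\{0\}$, and it must vanish inside the sphere. At such a zero, $\tilde f=t+O(t^2)<0$. Therefore none of these problems has a local minimum at $0$.
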